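# Sharp complexity bounds for variational inequalities and split inclusions under an inner-product stepsize condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stepsize of Zhang and Ma for split variational inclusions measures $\langle Fx-Fy,x-y\rangle$ rather than $\|Fx-Fy\|$. We determine how far this quantity can replace a Lipschitz constant. Let $F$ be a possibly nonmonotone operator on $\ell_2$ with $\langle Fx-Fy,x-y\rangle\le M\|x-y\|^2$, and let its variational inequality on a known closed convex set have a Minty solution of norm at most $R$. We count the evaluations of $F$ needed to find a point, not necessarily feasible, whose projection residual with step $1/M$ is at most a sufficiently small $\varepsilon$. If $\|F\|\le B$, the worst-case number is $\Theta(M^2B^2R^2/\varepsilon^4)$, and the projection and contraction method with the Zhang–Ma stepsize attains it. If instead $F$ is $L$-Lipschitz with $L\ge M$, the number is $\Theta(L^{3/2}M^{1/2}R^2/\varepsilon^2)$ with constraints and $\Theta(LMR^2/\varepsilon^2)$ without. Both improve the usual order $L^2R^2/\varepsilon^2$ when $M\ll L$. The lower bounds hold for all randomized methods.

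**Keywords:** split variational inclusion problem; projection and contraction method; one-sided Lipschitz condition; Minty condition; oracle complexity

**Mathematics Subject Classification:** 47J20, 47J25, 65K15, 68Q25

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space and $C\subset\mathcal H$ a nonempty closed convex set, with projection $P_C$ and normal cone $N_C$. The resolvent of a set-valued operator $G$ is $J^G_\kappa=(I+\kappa G)^{-1}$. For maximal monotone $G_1,G_2$ and a bounded linear $A$, the split variational inclusion problem (SVIP) [3, 14] reads

$$\text{find } z \text{ with } 0\in G_1z \text{ and } 0\in G_2(Az). \tag{1.1}$$

Most methods access the second inclusion through

$$F=A^*(I-J_\kappa^{G_2})A. \tag{1.2}$$

Byrne et al. [3] used the iteration $x_{n+1}=J^{G_1}_\kappa(x_n-\ell Fx_n)$. Chuang and Lin [6] combined conjugate directions with a projection and contraction step of the type in [9, 18]. Both choose the stepsize from $\|A\|$. Zhang and Ma [21] added inertia and replaced that choice by

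$$\ell_{n+1}=\min\left\{\frac{\delta\|\varphi_n-y_n\|^2}{\langle F\varphi_n-Fy_n,\varphi_n-y_n\rangle},\ \phi_n\ell_n\right\}. \tag{1.3}$$

Here $\varphi_n$ is the inertial point, $y_n$ is the predictor, and the fraction is omitted unless its denominator is positive. Their stated aim is convergence without Lipschitz continuity of $F$. An inner-product test of this kind also appears in Solodov and Tseng [18].

Take $G_1=N_C$. The stepsize bound [21, Lemma 3.1] and the separation inequality [21, (3.16)] rest on two properties:

$$\langle Fx-Fy,x-y\rangle\le M\|x-y\|^2\quad (x,y\in\mathcal H), \tag{1.4}$$

$$\langle Fy,y-z\rangle\ge0\quad (y\in C). \tag{1.5}$$

A point $z\in C$ satisfying (1.5) is called a *Minty point*. These properties imply neither monotonicity nor continuity. The proof in [21] also bounds $\|F\varphi_n-Fy_n\|$ by a multiple of $\|\varphi_n-y_n\|$, in (3.12) and (3.23) there. Rule (1.3) does not supply such a bound. One is available because (1.2) is automatically Lipschitz when $G_2$ is maximal monotone.

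Condition (1.5) is a standard substitute for monotonicity [17]. Under it, extragradient methods reach residual $\varepsilon$ with $O(L^2R^2/\varepsilon^2)$ evaluations of an $L$-Lipschitz operator, where $R$ is the initial distance to $z$; see Dang and Lan [7] and Diakonikolas et al. [8]. Liu et al. [12] exploit a *lower* bound on the inner product in (1.4), which makes proximal subproblems strongly monotone. The upper bound (1.4) has no such effect. Anagnostides et al. [1] obtain complexity polynomial in the dimension and in $\log(1/\varepsilon)$. The recent lower bounds under nonstandard smoothness in [16, 20] concern monotone operators. We know of no sharp bounds in terms of the constant $M$ under (1.5).

**Question:** How fast can a method be under (1.4) and (1.5), with and without a Lipschitz bound, and can the method based on (1.3) be improved?

We measure accuracy by the projection residual that underlies the stopping test of [21]:

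$$r_\ell(x)=\ell^{-1}\|x-P_C(x-\ell Fx)\|,\qquad x\in\mathcal H.$$

The target is $r_{1/M}(x)\le\varepsilon$. Like the iterates in [21], $x$ may lie outside $C$. For $\mathcal H=\ell_2$ and small $\varepsilon$, our contributions are as follows.

- If $\|F\|\le B$, the complexity is $\Theta(M^2B^2R^2/\varepsilon^4)$. Plain projection and contraction with rule (1.3) is optimal, so inertia, conjugate directions and randomization cannot improve its order on this class.
- If $F$ is $L$-Lipschitz with $L\ge M$, the complexity is $\Theta(L^{3/2}M^{1/2}R^2/\varepsilon^2)$. A new method attains it, whereas the plain method can need $\Omega(L^2R^2/\varepsilon^2)$ evaluations.
- If in addition $C=\mathcal H$, the Lipschitz complexity is $\Theta(LMR^2/\varepsilon^2)$. Thus constraints can cost a factor of order $\sqrt{L/M}$, even when projections are free.

The operators used in these three lower bounds are not assumed monotone. The bounds therefore limit what (1.4) and (1.5) can deliver, and they are not lower bounds for (1.1) with monotone $G_2$. The first one does apply to (1.1) when only $I+G_2$ is required to be monotone.

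Section 2 collects tools, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 gives applications, and Section 6 concludes.

## 2. Preliminaries

**Lemma 2.1.** (a) $r_\ell(x)$ is nonincreasing in $\ell$.

(b) If $Z$ is a closed subspace with $C+Z=C$, then $r_\ell(x)\ge\|P_ZFx\|$ for all $\ell>0$.

*Proof.* Put $y_\ell=P_C(x-\ell Fx)$ and $a_\ell=(x-y_\ell)/\ell\in Fx+N_C(y_\ell)$. For $\ell<k$, monotonicity of $N_C$ gives

$$0\le\langle a_\ell-a_k,y_\ell-y_k\rangle=-\ell\|a_\ell-a_k\|^2+(k-\ell)\langle a_\ell-a_k,a_k\rangle .$$

Hence $\|a_k\|\le\|a_\ell\|$. Part (b) follows from $N_C(y_\ell)\subset Z^\perp$. □

**Lemma 2.2.** [15] Let $T$ be $1/\tau$-Lipschitz, $y=P_C(p-\tau Tp)$ and $p^+=P_C(p-\tau Ty)$. Then

$$2\tau\langle Ty,y-u\rangle\le\|p-u\|^2-\|p^+-u\|^2\qquad(u\in C).$$

*Proof.* Add the projection inequalities $\tau\langle Ty,p^+-u\rangle\le\langle p-p^+,p^+-u\rangle$ and $\tau\langle Tp,y-p^+\rangle\le\langle p-y,y-p^+\rangle$. They show that the left side minus the right side is at most

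$$2\tau\langle Ty-Tp,y-p^+\rangle-\|p-y\|^2-\|y-p^+\|^2\le0. \qquad\square$$

The next lemma is the anchored extragradient bound of [4, 11]. We include a proof valid in Hilbert space.

**Lemma 2.3.** Let $T$ be monotone and $L'$-Lipschitz, let $0\in(T+N_C)y^*$, and let $q_0\in\mathcal H$. With $2j$ evaluations of $T$ one can compute $q_j\in C$ and $g_j\in(T+N_C)q_j$ such that $\|g_j\|\le2L'\|q_0-y^*\|/j$.

*Proof.* Set $p_0=0$ and, for $j\ge0$,

$$w=\frac{jq_j+q_0}{j+1},\qquad y=w-\frac{p_j}{j+1},\qquad q_{j+1}=P_C\Big(w-\frac{Ty}{L'}\Big),$$

$$\hat p=(j+1)(w-q_{j+1}),\qquad p_{j+1}=\hat p+\frac{j+1}{L'}(Tq_{j+1}-Ty).$$

Then $g_j=L'p_j/j\in(T+N_C)q_j$ for $j\ge1$. Lipschitz continuity gives $\|p_{j+1}-\hat p\|\le\|p_j-\hat p\|$. Therefore $V_j=\frac12\|p_j\|^2+\langle p_j,q_j-q_0\rangle$ satisfies

$$\begin{aligned}V_{j+1}-V_j&\le\langle p_{j+1},q_{j+1}-q_0+\hat p\rangle-\langle p_j,q_j-q_0+\hat p\rangle\\&=\langle jp_{j+1}-(j+1)p_j,\,q_j-q_{j+1}\rangle\le0,\end{aligned}$$

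by monotonicity of $T+N_C$. Thus $V_j\le0$. Since $\langle p_j,q_j-y^*\rangle\ge0$, we get $\|p_j\|\le2\|q_0-y^*\|$. □

**Lemma 2.4.** (Benyamini–Sternfeld [2]) There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.

Fix such a retraction, with Lipschitz constant $k_0\ge1$, and precede it by the projection onto the ball. The resulting map $\Psi:\ell_2\to\ell_2$ is $k_0$-Lipschitz and satisfies

$$\|\Psi u\|=1,\qquad\langle\Psi u,u\rangle\ge-1\qquad(u\in\ell_2). \tag{2.1}$$

## 3. Convergence rates

We always assume the following about $F:\mathcal H\to\mathcal H$.

(a1) Inequality (1.4) holds with $M>0$.

(a2) There is a Minty point $z\in C$ with $\|z\|\le R$.

Each result uses one of two further assumptions.

(a3) $\|Fx\|\le B$ for all $x$.

(a4) $F$ is $L$-Lipschitz, where $L\ge M$.

### 3.1. Bounded operators

Algorithm 1 is the method of [21] without its inertial, conjugate and regularizing terms. We take $\delta=1/4$ and $\phi_n=1$, and we skip corrections with a negative coefficient.

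**Algorithm 1**

**Step 0.** Choose $\ell_1>0$ and set $x_1=0$.

**Step 1.** Compute $y_n=P_C(x_n-\ell_nFx_n)$. If $\|x_n-y_n\|\le\ell_n\varepsilon$, return $x_n$.

**Step 2.** Put $d_n=x_n-y_n-\ell_n(Fx_n-Fy_n)$. Let $\mu_n=\langle x_n-y_n,d_n\rangle/\|d_n\|^2$ if the numerator is positive, and $\mu_n=0$ otherwise. Set $x_{n+1}=x_n-\mu_nd_n$. Compute $\ell_{n+1}$ from (1.3) with $\varphi_n=x_n$, and go to Step 1.

**Theorem 3.1.** Assume (a1)–(a3) and $0<\varepsilon\le B$. Put $\underline\ell=\min\{\ell_1,1/(4M)\}$. Algorithm 1 stops within

$$1+\log_2\frac{\ell_1}{\underline\ell}+\frac{36B^2R^2}{\underline\ell^{\,2}\varepsilon^4}$$

iterations. In particular, for $\ell_1=1/M$ it returns $x$ with $r_{1/M}(x)\le\varepsilon$ within $3+576M^2B^2R^2/\varepsilon^4$ iterations.

*Proof.* By (a1), $\ell_n\ge\underline\ell$. The projection inequality and (a2) give

$$\langle d_n,y_n-z\rangle=\langle x_n-\ell_nFx_n-y_n,y_n-z\rangle+\ell_n\langle Fy_n,y_n-z\rangle\ge0.$$

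Hence

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\mu_n^2\|d_n\|^2. \tag{3.1}$$

Consider an iteration that does not stop, and write $s=\|x_n-y_n\|>\ell_n\varepsilon$. If $\ell_n\langle Fx_n-Fy_n,x_n-y_n\rangle>s^2/2$, then $\ell_{n+1}<\ell_n/2$. This happens at most $\log_2(\ell_1/\underline\ell)$ times. Otherwise

$$\mu_n\|d_n\|\ge\frac{s^2}{2(s+2\ell_nB)}\ge\frac{\ell_n\varepsilon^2}{2(\varepsilon+2B)}\ge\frac{\underline\ell\,\varepsilon^2}{6B}.$$

Summing (3.1) bounds the number of these iterations. The last assertion follows from Lemma 2.1(a). □

Under (a4), Algorithm 1 need not profit from a small $M$.

**Example 3.1.** Let $\varepsilon\le LR/4$ and $C=\mathcal H=\mathbb C^2$, regarded as a real space. Take

$$Fx=\operatorname{diag}(i\omega_1,i\omega_2)(x-z),\qquad \omega_1=2\varepsilon/R,\quad\omega_2=L,\quad\|z\|=R.$$

Then (a1) holds for every $M$, and $\ell_n=\ell_1$. Put $a_j=\ell_1^2\omega_j^2$ and $h=x_n-z$. We have

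$$\mu_n=\frac{\sum_j a_j|h_j|^2}{\sum_j a_j(1+a_j)|h_j|^2},$$

and one step multiplies $|h_j|^2$ by $1-2\mu_na_j+\mu_n^2a_j(1+a_j)$.

If $\ell_1L\le2$, take $z_2=0$. The factor for $j=1$ is then at least $1-a_1$. Otherwise $a_2\ge a_1+1$, and we can choose $z$ so that $\mu_1=2/(1+a_1+a_2)$. Both factors then equal $1-\mu_1^2a_1a_2\ge1-4a_1/a_2$, so $\mu_n$ stays constant.

In both cases $\|x_{n+1}-z\|^2\ge R^2-16n\varepsilon^2/L^2$. The residual is at least $\omega_1\|x_{n+1}-z\|$, so it exceeds $\varepsilon$ for all $n<3L^2R^2/(64\varepsilon^2)$.

### 3.2. Lipschitz operators

The next method first finds a small cluster of points that is nearly stationary on average. This stage resembles the inexact proximal scheme of [12], but its subproblems need not be monotone. The method then reflects the argument of $F$ through the mean of the cluster. Reflection reverses the sign in (1.4), so a small regularization gives a strongly monotone problem.

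**Algorithm 2**

**Step 0.** Set $\lambda=M$ if $C=\mathcal H$, and $\lambda=\sqrt{LM}$ otherwise. Put $\varepsilon'=\varepsilon/17$, $\rho=\varepsilon'/\lambda$, $k=\lceil2L/\lambda\rceil$, $\tau=1/(k\lambda)$ and $c=P_C0$.

**Step 1.** With $F_cx=Fx+\lambda(x-c)$ and $p_0=c$, compute

$$y_j=P_C(p_{j-1}-\tau F_cp_{j-1}),\qquad p_j=P_C(p_{j-1}-\tau F_cy_j)\qquad(1\le j\le k).$$

Writing $\operatorname{avg}$ for the mean over $j$, set

$$\bar y=\operatorname{avg}y_j,\qquad\bar F=\operatorname{avg}Fy_j,\qquad c^+=\tfrac12(\bar y+p_k),$$

$$D^2=\tfrac12\operatorname{avg}\|y_j-c\|^2+\|c^+-\bar y\|^2,\qquad\sigma=\operatorname{avg}\langle Fy_j,\bar y-y_j\rangle.$$

**Step 2.** If $D>\rho$, replace $c$ by $c^+$ and go to Step 1. If $D\le\rho$ and $\sigma>8\varepsilon'^2/M$, replace $c$ by $c^+-\rho\bar F/\|\bar F\|$ and go to Step 1. Otherwise go to Step 3.

**Step 3.** Apply Lemma 2.3 to

$$Ty=F(2\bar y-y)+2M(y-\bar y)$$

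with $q_0=\bar y$, $L'=3L$ and $j=\lceil42L/M\rceil$. Return $x=2\bar y-q_j$.

**Theorem 3.2.** Assume (a1), (a2), (a4) and $0<\varepsilon\le MR$. Algorithm 2 returns $x$ with $r_{1/M}(x)\le\varepsilon$ after at most $2000L\lambda R^2/\varepsilon^2$ evaluations of $F$.

*Proof.* We proceed in three parts.

***Part 1. One round.*** The operator $F_c$ is $2L$-Lipschitz and $\tau\le1/(2L)$. Sum Lemma 2.2 over $j$ and expand $\langle y_j-c,y_j-u\rangle$. For $u\in C$ this gives

$$\begin{aligned}\lambda^{-1}\operatorname{avg}\langle Fy_j,y_j-u\rangle&\le\|c-u\|^2-\tfrac12\|p_k-u\|^2-\tfrac12\operatorname{avg}\big(\|y_j-u\|^2+\|y_j-c\|^2\big)\\&\le\|c-u\|^2-\|c^+-u\|^2-D^2.\end{aligned} \tag{3.2}$$

The second line uses convexity and the parallelogram law. The definition of $D$ and the Cauchy–Schwarz inequality give

$$\|c-\bar y\|^2+\operatorname{avg}\|y_j-\bar y\|^2\le2D^2,\qquad\|c^+-\bar y\|\le D,\qquad\|c-c^+\|\le\sqrt3D. \tag{3.3}$$

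Suppose that $D\le\rho$. Expanding the right side of (3.2) around $\bar y$ yields

$$\operatorname{avg}\langle Fy_j,y_j-u\rangle\le\lambda\rho^2+4\lambda\rho\|\bar y-u\|\qquad(u\in C). \tag{3.4}$$

Moreover, $\sigma=\operatorname{avg}\langle Fy_j-F\bar y,\bar y-y_j\rangle\le2L\rho^2$.

***Part 2. The number of rounds.*** Taking $u=z$ in (3.2) gives $\|c^+-z\|^2\le\|c-z\|^2-D^2$. Hence the first update in Step 2 decreases $\|c-z\|^2$ by at least $\rho^2$.

The second update cannot occur when $\lambda=\sqrt{LM}$, because then $2L\rho^2=2\varepsilon'^2/M$. So if it occurs, $C=\mathcal H$, $\lambda=M$ and $\sigma>8M\rho^2$. Summing the updates of $p_j$ gives $\bar F=2M(c-c^+)$, whence $\|\bar F\|\le4M\rho$. Averaging (1.5) gives $\langle\bar F,\bar y-z\rangle\ge\sigma$. Therefore

$$\langle\bar F,c^+-z\rangle>4M\rho^2\ge\rho\|\bar F\|.$$

Thus $\bar F\ne0$, and this update also decreases $\|c-z\|^2$ by at least $\rho^2$.

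There are consequently at most $1+R^2/\rho^2\le290\lambda^2R^2/\varepsilon^2$ rounds, each using at most $6L/\lambda$ evaluations. Step 3 uses at most $86L/M\le86L\lambda R^2/\varepsilon^2$ more. This proves the count.

***Part 3. The reflected problem.*** By (a1), $T$ is $M$-strongly monotone. It is also $3L$-Lipschitz, so $T+N_C$ has a unique zero $y^*$. Put $v=\bar y-y^*$ and $a=\bar y+v$. Since $\bar y\in C$, we have $\langle Ty^*,v\rangle\ge0$. Together with (a1), this gives

$$2M\|v\|^2\le\langle Fa,v\rangle=\operatorname{avg}\langle Fa,a-y_j\rangle\le\operatorname{avg}\langle Fy_j,a-y_j\rangle+M\operatorname{avg}\|a-y_j\|^2.$$

Now $a-y_j=(y_j-y^*)+2(\bar y-y_j)$. By (3.3) and (3.4),

$$M\|v\|^2\le\lambda\rho^2+4\lambda\rho\|v\|+2\sigma+2M\rho^2\le4\varepsilon'\|v\|+19\varepsilon'^2/M.$$

Hence $M\|v\|\le7\varepsilon'$, and Lemma 2.3 gives $\|g_j\|\le\varepsilon'$. Strong monotonicity yields $\|q_j-y^*\|\le\varepsilon'/M$, so

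$$\|x-q_j\|=2\|\bar y-q_j\|\le16\varepsilon'/M.$$

The inclusion $g_j-Tq_j\in N_C(q_j)$ says that $q_j=P_C(x-Fx/M+g_j/M)$. Therefore

$$r_{1/M}(x)\le M\|x-q_j\|+\|g_j\|\le17\varepsilon'=\varepsilon.\qquad\square$$

## 4. Lower bounds

Now let $\mathcal H=\ell_2$. A *method* knows $C$ and all constants. It chooses each query and its output anywhere in $\mathcal H$, as measurable functions of a random seed and the previous answers. Only evaluations of $F$ are counted.

Put

$$c_0=\frac{10^{-3}}{\sqrt{32k_0}},\qquad\gamma=\frac{32k_0\varepsilon^2}{M},\qquad\Phi u=2\varepsilon\,\Psi\Big(\frac{Mu}{16k_0\varepsilon}\Big).$$

We assume $0<\varepsilon\le c_0MR$, so that $\gamma\le10^{-6}MR^2$. By (2.1),

$$\operatorname{Lip}\Phi\le M/8,\qquad\|\Phi u\|=2\varepsilon,\qquad\langle\Phi u,u\rangle\ge-\gamma. \tag{4.1}$$

Thus $\Phi$ has no point of small residual, yet it violates the Minty inequality by at most $\gamma$. We pair it with a second operator whose surplus in that inequality covers the violation.

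### 4.1. A reduction to finite chains

Let $X=Y^m$, where $Y$ is $\mathbb R$ or $\mathbb R^2$ and $m\ge2$. Let $\Pi_k$ keep the first $k$ entries of a vector and set the others to zero. Write $X_k=\Pi_kX$.

**Definition 4.1.** Let $K\subset X$ be closed and convex with $\Pi_kK\subset K$ for $0\le k\le m$, and let $z\in K$ with $\|z\|\le R$. Let $f:X\to X$ and $\chi:X\to[0,1]$ be Lipschitz. These data form a *chain of depth* $n\le m$ if the following hold.

(c1) $f(X_k)\subset X_{k+1}$ for $0\le k<m$.

(c2) $\langle fv-fv',v-v'\rangle+\gamma(\chi(v)-\chi(v'))^2\le\frac M2\|v-v'\|^2$ for all $v,v'\in X$.

(c3) $\langle fv,v-z\rangle\ge2\gamma\chi(v)$ on $K$. Also, for some $\alpha>0$, we have $\langle fv,v-z\rangle\ge\alpha$ whenever $v\in K$ and $|v_m|\le\alpha$.

(c4) Every $v\in X_n$ satisfies $\chi(v)=1$ or $\|P_{K_0}fv\|\ge2\varepsilon$, where $K_0=\{h:\mathbb Rh\subset K\}$.

Condition (c1) is the zero-chain property of [5]. Making a chain insensitive to small coordinates is a known way to obtain lower bounds against general methods [5, 10, 19, 20]. We use a logarithmic cutoff in order to preserve (1.4), and a tree in order to keep $C$ known.

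**Lemma 4.1.** Given a chain of depth $n$, put $L_0=\operatorname{Lip}f+2\varepsilon\operatorname{Lip}\chi+M/8$. There is a closed convex $C\subset\ell_2$, equal to $\ell_2$ if $K=X$, with the following property. For every method using fewer than $n$ evaluations, there is an $F$ satisfying (a1), (a2) and

$$\operatorname{Lip}F\le\tfrac54L_0,\qquad\sup\|F\|\le\sup\|f\|+2\varepsilon,$$

such that the output $x$ satisfies $\inf_{\ell>0}r_\ell(x)>\varepsilon$ with probability at least $9/10$. If $fz=0$, then $F$ vanishes at the Minty point in (a2).

*Proof.* There are four parts.

***Part 1. Coupling and cutoff.*** On $X\times\ell_2$ define $g(v,u)=(fv,\chi(v)\Phi u)$. This map is $L_0$-Lipschitz. It satisfies (1.4) with constant $M/2$, by (c2), (4.1) and

$$2\varepsilon|\chi(v)-\chi(v')|\,\|u-u'\|\le\gamma(\chi(v)-\chi(v'))^2+\tfrac M{32}\|u-u'\|^2.$$

Choose $0<\zeta\le\alpha$ so small that

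$$\vartheta:=\zeta mL_0\le\min\{M/8,\ L_0/16,\ \varepsilon/2,\ \alpha/(2R)\}.$$

Let $\zeta_0=\zeta e^{-1/\zeta}$. Define $\psi(t)$ to be $0$ on $[0,\zeta_0]$, $\zeta\ln(t/\zeta_0)$ on $[\zeta_0,\zeta]$, and $1$ on $[\zeta,\infty)$. Put

$$a_i(v)=\max_{j\ge i}|v_j|,\qquad\Theta(v)=\operatorname{diag}\big(1,\psi(a_1(v)),\dots,\psi(a_{m-1}(v))\big).$$

We let $\Theta$ act as the identity on the factor $\ell_2$. For $x=(v,u)$ set

$$\tilde g(x)=\Theta(v)\,g(\Theta(v)x).$$

For $i\ge2$, the entry $f_i$ vanishes on $X_{i-2}$. Writing $\Theta=\Theta(v)$, we obtain

$$|f_i(\Theta v)|\le L_0\sqrt m\,a_{i-1}(v)\quad(i\ge2),\qquad\text{and hence}\qquad\|(I-\Theta)f(\Theta v)\|\le\vartheta. \tag{4.2}$$

The definition of $\psi$ also gives the following implication. If $|v_j|\le\zeta_0$ for all $j\ge k$, then

$$\Theta v\in X_k\quad\text{and}\quad\tilde g(v,u)=\tilde g(\Pi_kv,u)\in X_k\times\ell_2. \tag{4.3}$$

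***Part 2. Properties of $\tilde g$.*** Fix $x=(v,u)$. For all $x'=(v',u')$ sufficiently close to $x$, and all $i$,

$$a_i(v)\,|\psi(a_i(v'))-\psi(a_i(v))|\le2\zeta\|x'-x\|.$$

This is trivial if $a_i(v)=0$, and otherwise follows from $|\psi(t')-\psi(t)|\le\zeta|\ln(t'/t)|$. With $\Theta'=\Theta(v')$, write

$$\tilde g(x')-\tilde g(x)=\Theta'[g(\Theta'x')-g(\Theta'x)]+\Theta'[g(\Theta'x)-g(\Theta x)]+(\Theta'-\Theta)g(\Theta x).$$

The first term has norm at most $L_0\|x'-x\|$. Its inner product with $x'-x$ is at most $\frac M2\|x'-x\|^2$. Each remaining term has norm at most $2\vartheta\|x'-x\|$, by $|v_i|\le a_{i-1}(v)$ and (4.2), respectively.

These pointwise estimates give continuity and bound the Dini derivatives along every segment. Hence $\tilde g$ is $\frac54L_0$-Lipschitz and satisfies (1.4).

Next let $v\in K$. The diagonal of $\Theta$ is nonincreasing, so $\Theta v$ is a convex combination of the points $\Pi_kv$ and lies in $K$. Put $b=\langle f(\Theta v),\Theta v-z\rangle$. By (c3) and (4.1),

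$$\langle\tilde g(v,u),(v-z,u)\rangle\ge b/2+\langle(I-\Theta)f(\Theta v),z\rangle.$$

If $\Theta=I$, this is nonnegative. Otherwise $|v_m|<\zeta\le\alpha$, so it is at least $\alpha/2-\vartheta R\ge0$. Thus $(z,0)$ is a Minty point of $\tilde g$ on $K\times\ell_2$.

Finally, (c3) forces $\chi(z)=0$ and $|z_m|>\alpha$. Hence $\tilde g(z,0)=(fz,0)$.

***Part 3. The set $C$.*** Let $\mathcal T$ be the set of words over $\mathbb N$ of lengths $1,\dots,m$. Identify $\mathcal H$ with $\ell_2(\mathcal T;Y)\times\ell_2$. For a word $\pi$ of length $m$ with prefixes $\pi_1,\dots,\pi_m$, let $U_\pi:X\to\ell_2(\mathcal T;Y)$ place $v_i$ at position $\pi_i$. Put $V_\pi=U_\pi\times I$ and

$$C=\{(p,u):U_\pi^*p\in K\text{ for every }\pi\},\qquad F_\pi=V_\pi\,\tilde g\,V_\pi^*.$$

Each product $U_{\pi'}^*U_\pi$ equals some $\Pi_k$. Consequently $V_\pi(z,0)\in C$, and $C+Z_\pi=C$ for $Z_\pi=U_\pi K_0\times\ell_2$. By Part 2, every $F_\pi$ has the stated properties, with Minty point $V_\pi(z,0)$.

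***Part 4. The choice of $\pi$.*** We may assume that the method makes exactly $n-1$ queries $x^k=(p^k,u^k)$, and we denote its output by $x^n$. We simulate the method and choose the prefixes $\pi_k$ successively. They will depend on the distribution of the seed but not on its value.

Suppose that $\pi_{k-1}$ is fixed and the random points $x^i$, $i\le\min\{k,n\}$, are defined. Square summability gives an extension $\pi_k$ of $\pi_{k-1}$ with

$$\Pr\Big(\max_{i\le\min\{k,n\}}|p^i(\pi_k)|>\zeta_0\Big)\le\frac1{10m}.$$

If $k<n$, answer $x^k$ by $V_\pi(\Pi_k\times I)\tilde g(\Pi_kU_\pi^*p^k,u^k)$. This answer involves only $\pi_1,\dots,\pi_k$, and it defines $x^{k+1}$. Continue until $k=m$.

With probability at least $9/10$, we have $|p^i(\pi_j)|\le\zeta_0$ whenever $i\le j$. On this event, (4.3) shows that the simulation agrees with the true run on $F_\pi$. It also shows that $\Theta(v)v\in X_n$ for $v=U_\pi^*p^n$. Lemma 2.1(b), (c4) and (4.2) now give, for every $\ell$,

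$$r_\ell(x^n)\ge\|P_{Z_\pi}F_\pi x^n\|\ge2\varepsilon-\vartheta>\varepsilon.\qquad\square$$

### 4.2. Three chains

**Lemma 4.2.** Suppose also that $\varepsilon\le c_0B$, and put $m=\lfloor B^2R^2/(10^5\gamma^2)\rfloor$. There is a chain of depth $m-1$ with $\|f\|\le B/2$ and $fz=0$.

*Proof.* Here $\gamma\le10^{-6}BR$, so $m\ge10^7$.

***Part 1. A monotone map into the simplex.*** For $s=(s_0,\dots,s_{m+1})$ put $\bar s_i=\max_{j\ge i}s_j$. For $\tau\in[0,3/4]$, let $k(\tau)$ be the last index $i$ with $s_i\ge\bar s_0-\tau$. Let $w=w(s)$ be the distribution of $k(\tau)$ when $\tau$ is uniform. Then

$$(Hw)_i:=\tfrac34\sum_{j\ge i}w_j=\max\{0,\ \bar s_i-\bar s_0+\tfrac34\}.$$

In particular, $w$ is Lipschitz in $s$. Moreover $s_i-(Hw)_i\le\bar s_0-3/4$, with equality whenever $w_i>0$. Hence $\langle s-Hw,w-w'\rangle\ge0$ for every probability vector $w'$. Taking $w'=w(s')$ and adding the symmetric inequality, we get

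$$\langle s-s',w-w'\rangle\ge\langle H(w-w'),w-w'\rangle=\tfrac38\|w-w'\|^2\ge0. \tag{4.4}$$

***Part 2. The chain.*** Take $Y=\mathbb R$, $z_i=R/\sqrt{2m}$ for $i<m$, and $z_m=R/2$. Write $t_0=1$ and $t_i=v_i/z_i$. Define

$$K=\{v:1\ge t_1\ge\dots\ge t_m\ge0\},$$

$$s_0=1,\qquad s_i=\tfrac12(t_{i-1}+t_i)\quad(1\le i\le m),\qquad s_{m+1}=\sin(\pi t_m/2),$$

$$fv=-96\gamma\sum_iw_i(s(v))\nabla s_i(v),\qquad\chi(v)=\min\{1,(1-t_m)^2\}.$$

Both maps are Lipschitz, and $\operatorname{Lip}\chi\le4/R$. Since $\|\nabla s_i\|\le\sqrt{2m}/R$, we have $\|f\|\le B/2$. At $z$ all scores $s_i$ equal $1$, so $w_{m+1}=1$ and $fz=0$.

If $v\in X_k$ with $k<m$, then $s_i=0<\bar s_0-3/4$ for $i\ge k+2$. These indices have weight zero, which proves (c1). Condition (c4) holds because $\chi=1$ on $X_{m-1}$.

Every score has Hessian of norm at most $10/R^2$. Thus

$$\langle\nabla s_i(v),v-v'\rangle\ge s_i(v)-s_i(v')-5\|v-v'\|^2/R^2.$$

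Average this with the weights at $v$, exchange $v$ and $v'$, and add. By (4.4),

$$\langle fv-fv',v-v'\rangle\le960\gamma\|v-v'\|^2/R^2.$$

Since $976\gamma/R^2\le M/2$, (c2) follows.

For (c3), let $v\in K$. Then $\bar s_0=1$ and $s_i-s_{i+1}\le1/2$ for all $i\le m$; the case $i=m$ uses $s_{m+1}\ge t_m$. Each score is concave on $K$, so

$$\langle fv,v-z\rangle\ge96\gamma\sum_iw_i(1-s_i).$$

All terms are nonnegative. With probability $1/6$ we have $\tau\ge5/8$, and then one of two cases holds.

- If $k(\tau)\le m$, then $s_{k(\tau)+1}<3/8$, and so $1-s_{k(\tau)}\ge1/8$.
- If $k(\tau)=m+1$, then $1-s_{k(\tau)}=2\sin^2(\pi(1-t_m)/4)\ge(1-t_m)^2$.

The sum is therefore at least $\chi(v)/48$, which is the first part of (c3). The second part holds because $\chi\ge1/4$ when $|v_m|\le R/4$. □

**Lemma 4.3.** Let $L\ge M$, $\Lambda=L/10$, $\eta^2=24\varepsilon\sqrt\gamma\,\Lambda^{-3/2}$ and $m=\lfloor R^2/\eta^2\rfloor$. There is a chain of depth $m-1$ with $L_0\le4L/5$.

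*Proof.* We have $\varepsilon\le\sqrt{\gamma\Lambda}$, so $\eta^2\le24\gamma/\Lambda$ and $m\ge4000$. Take $v_i=(\xi_i,\theta_i)\in\mathbb R^2$ and

$$K=(\mathbb R\times[0,\eta])^m,\qquad z_i=(0,\eta).$$

With the conventions $\theta_0=\eta$ and $\xi_{m+1}=0$, define

$$f_i(v)=\Lambda(\theta_i-\theta_{i-1},\ \xi_{i+1}-\xi_i)-\Lambda(0,\ 2\theta_i+\theta_{i-1}).$$

Let $d(t)=\min\{|t|,|t-\eta|\}$ and

$$\chi(v)=\min\Big\{1,\ \frac{\Lambda}{4\gamma}\sum_{i=1}^md(\theta_i)^2\Big\}.$$

Condition (c1) is immediate. The first summand of $f$ is affine, has skew-symmetric linear part and vanishes at $z$. Therefore

$$\langle fv-fv',v-v'\rangle\le-\Lambda\|\theta-\theta'\|^2.$$

Since $|\chi(v)-\chi(v')|\le\sqrt{\Lambda/\gamma}\,\|\theta-\theta'\|$, (c2) holds. Also

$$L_0\le5\Lambda+\sqrt{\Lambda M/8}+M/8\le4L/5.$$

On $K$,

$$\langle fv,v-z\rangle=\Lambda\sum_i(2\theta_i+\theta_{i-1})(\eta-\theta_i)\ge2\Lambda\sum_id(\theta_i)^2\ge2\gamma\chi(v).$$

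If $\theta_m\le\eta/2$, the first index with $\theta_i\le\eta/2$ contributes at least $\Lambda\eta^2/4$ to $\langle fv,v-z\rangle$. This proves (c3).

For (c4) we use a discrete form of the Modica–Mortola estimate [13]. Let $v\in X_{m-1}$, so that $\theta_m=0$, and put $h_i=\theta_i-\theta_{i-1}$. Then $\|P_{K_0}fv\|=\Lambda\|h\|$. Since $d$ is $1$-Lipschitz,

$$\frac{\eta^2}4=\int_0^\eta d(t)\,dt\le\sum_i|h_i|\Big(d(\theta_i)+\frac{|h_i|}2\Big).$$

If both $\chi(v)<1$ and $\Lambda\|h\|<2\varepsilon$, the Cauchy–Schwarz inequality would give

$$\eta^2<16\varepsilon\sqrt\gamma\,\Lambda^{-3/2}+8\varepsilon^2\Lambda^{-2}\le\eta^2,$$

a contradiction. □

**Lemma 4.4.** Let $L\ge M$ and $n=\lfloor LR^2/(10^3\gamma)\rfloor$. There is a chain of depth $n$ with $K=X$ and $L_0\le4L/5$.

*Proof.* Here $n\ge1000$. Take $Y=\mathbb R$ and $m=2n$. Let $S$ be the skew-symmetric matrix with $(Sv)_i=v_{i+1}-v_{i-1}$, where $v_0=v_{m+1}=0$. Define $z$ by

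$$z_{m+1}=0,\qquad z_{i-1}=z_{i+1}+z_i/m\quad(2\le i\le m),$$

with $z_m>0$ chosen so that $\|z\|=R$. Induction gives $0\le z_i\le(1+1/m)^{m-i}z_m\le3z_m$ and $z_{m-2j}\ge z_m$. Hence

$$\|z-\Pi_nz\|^2\ge nz_m^2/2\ge R^2/36. \tag{4.5}$$

Put $\mu=72\gamma/R^2$ and

$$fv=\mu(I+mS)(v-z),\qquad\chi(v)=\min\{1,36\|v-z\|^2/R^2\}.$$

The recurrence gives $f(0)\in X_1$, and $S$ is tridiagonal, so (c1) holds. Condition (c2) follows from $\operatorname{Lip}\chi\le12/R$ and $216\gamma/R^2\le M/2$. The identity $\langle fv,v-z\rangle=\mu\|v-z\|^2$ gives (c3), and (4.5) gives (c4). Finally,

$$L_0\le(1+2m)\mu+24\varepsilon/R+M/8\le4L/5.\qquad\square$$

### 4.3. The main theorem

The *complexity* of a class of pairs $(C,F)$ is the least $N$ with the following property. For each $C$, some method using at most $N$ evaluations achieves $r_{1/M}(x)\le\varepsilon$ with probability at least $1/2$ on every admissible $F$.

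**Theorem 4.1.** Let $\mathcal H=\ell_2$ and $0<\varepsilon\le c_0MR$, and assume (a1) and (a2). Up to absolute constant factors, the complexity is as follows.

(a) Under (a3), with $\varepsilon\le c_0B$, it is $M^2B^2R^2/\varepsilon^4$.

(b) Under (a4), it is $L^{3/2}M^{1/2}R^2/\varepsilon^2$.

(c) Under (a4), with $C=\mathcal H$, it is $LMR^2/\varepsilon^2$.

Deterministic methods attain these orders. The lower bounds persist if the method may choose the step $\ell$ in $r_\ell$. In (a), the lower bound persists if $F$ must be continuous and satisfy $Fz=0$.

*Proof.* The upper bounds are Theorems 3.1 and 3.2. For the lower bounds, apply Lemma 4.1 to the chains of Lemmas 4.2, 4.3 and 4.4, respectively, and substitute $\gamma=32k_0\varepsilon^2/M$. □

**Remark 4.1.** For deterministic methods that access $C$ only through $P_C$, the lower bounds also hold in $\mathbb R^d$ for $d\ge2Q+4$, where $Q$ bounds the total number of calls to $F$ and $P_C$.

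To see this, run the method in $\ell_2$ through a linear isometry $V$, defined on a growing subspace of $\mathbb R^d$. Extend $V$ by at most one dimension for each query, each answer and the output $x$. Theorem 4.1 supplies a hard pair $(C,F)$ for this simulation. Now extend $V$ to $\mathbb R^d$ so that its range also contains $z$, $F(Vx)$ and $P_C(Vx-F(Vx)/M)$. The pair $(V^{-1}C,V^*FV)$ satisfies the same assumptions and produces the same answers and the same final residual.

## 5. Applications

### 5.1. Split inclusions with a hypomonotone operator

Consider (1.1) with $G_1=N_C$ and $\|A\|^2\le M$. In place of monotonicity of $G_2$, assume that $I+G_2$ is maximal monotone and that $J=J_1^{G_2}$ is single-valued and everywhere defined. Put $F=A^*(I-J)A$.

**Corollary 5.1.** Suppose that $\|F\|\le B$ and that (1.1) has a solution of norm at most $R$ which is a Minty point. For $0<\varepsilon\le c_0\min\{B,MR\}$, Algorithm 1 with $\ell_1=1/M$ achieves $r_{1/M}(x)\le\varepsilon$ with $O(M^2B^2R^2/\varepsilon^4)$ calls to $J$. In $\ell_2$, every method that accesses $G_2$ only through $J$ needs this order in the worst case, even when $C$ is known and $A=\sqrt M\,I$.

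*Proof.* The map $J$ is monotone, so $F$ satisfies (a1) and Theorem 3.1 applies.

Conversely, take a continuous hard operator $F$ with $Fz=0$ from Theorem 4.1(a). Set

$$A=\sqrt M\,I,\qquad Jw=w-M^{-1/2}F(M^{-1/2}w),\qquad G_2=J^{-1}-I.$$

By (a1), $J$ is monotone. Being continuous and everywhere defined, it is maximal monotone, and so is $I+G_2=J^{-1}$. Moreover $A^*(I-J)A=F$ and $0\in G_2(Az)$. One call to $J$ is equivalent to one evaluation of $F$. □

### 5.2. Min-max problems

Let $\phi\in C^2(\mathbb R^p\times\mathbb R^q)$ have an $L$-Lipschitz gradient, and put $F=(\nabla_x\phi,-\nabla_y\phi)$.

**Corollary 5.2.** Suppose that $\nabla^2_{xx}\phi\preceq MI$ and $\nabla^2_{yy}\phi\succeq-MI$, where $0<M\le L$. Suppose also that $F$ has a Minty point on the whole space of norm at most $R$. For $0<\varepsilon\le MR$, Algorithm 2 finds a point with $\|\nabla\phi\|\le\varepsilon$ using at most $2000LMR^2/\varepsilon^2$ gradients.

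*Proof.* The symmetric part of the Jacobian of $F$ is $\operatorname{diag}(\nabla^2_{xx}\phi,-\nabla^2_{yy}\phi)$, so (a1) holds. Apply Theorem 3.2 with $C=\mathcal H$. □

Here the mixed derivatives and the weak convexity constant used in [12] may both be of order $L$.

## 6. Conclusions

Under the Minty condition, the inner-product bound behind the Zhang–Ma stepsize gives a dimension-free residual rate for bounded operators, even discontinuous ones. The optimal cost is of order $\varepsilon^{-4}$, and the basic projection and contraction step already attains it. For Lipschitz operators, the same bound lowers the factor $L^2$ in the usual estimate to $L^{3/2}M^{1/2}$ with constraints and to $LM$ without, and no further.

We have not determined the complexity for pseudomonotone operators or for bounded operators without constraints. Nor do we know whether the order in Theorem 4.1(b) can be attained with an output in $C$.

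## References

1. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
2. Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.*, **88** (1983), 439–445.
3. C. Byrne, Y. Censor, A. Gibali, S. Reich, Weak and strong convergence of algorithms for the split common null point problem, arXiv:1108.5953.
4. Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *Proc. ICML*, 2024.
5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.
6. C.-S. Chuang, I.-J. Lin, New strong convergence theorems for split variational inclusion problems in Hilbert spaces, *J. Inequal. Appl.*, **2015** (2015), 176.
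7. C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.*, **60** (2015), 277–310.
8. J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proc. AISTATS*, 2021.
9. B. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.
10. U. Jang, E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.
11. S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, *Proc. NeurIPS*, 2021.
12. M. Liu, H. Rafique, Q. Lin, T. Yang, First-order convergence theory for weakly-convex-weakly-concave min-max problems, *J. Mach. Learn. Res.*, **22** (2021).
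13. L. Modica, S. Mortola, Un esempio di Γ-convergenza, *Boll. Un. Mat. Ital. B*, **14** (1977), 285–299.
14. A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.*, **150** (2011), 275–283.
15. A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15** (2004), 229–251.
16. M. Rudomanov, I. Fomin, A. V. Gasnikov, F. S. Stonyakin, Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators, arXiv:2611.20296.
17. M. V. Solodov, B. F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37** (1999), 765–776.
18. M. V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996), 1814–1830.
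19. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Proc. NIPS*, 2016.
20. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462.
21. Y. Zhang, X. Ma, An accelerated conjugate method for split variational inclusion problems with applications, *AIMS Math.*, **10** (2025), 11465–11487.
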